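\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{condition}{\bf Assumption}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{problem}{\bf Problem}
\newtheorem{remark}{\bf Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\Large Fault-Tolerant Formation Tracking with Asymptotically Minimal Inputs When Unknown Control Directions Reverse and Rotate Within a Prescribed Growth Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies formation tracking of heterogeneous nonlinear agents in integrator-chain form, over a directed graph with a spanning tree and with a leader of unknown bounded input. Feng and Hu treated known regressors and scalar control coefficients of unknown but fixed sign. Here the drift is unknown, and the coefficient is an unknown matrix of full row rank whose direction may keep reversing or rotating, with no dwell time. A continuous, model-free distributed law is given, which uses exact state measurements and gains that grow with time. If the model data are locally bounded, the rank condition is locally uniform and the direction has left limits, the formation errors decay at any rate chosen in advance. The inputs are bounded if the data obey uniform bounds and a continuity condition near the formation trajectory, and the number of direction changes is negligible against a design function, which may grow arbitrarily fast. Under a further piecewise uniform continuity condition, which does not restrict the reversals, each input converges in mean square over unit windows to the minimum-norm input computed from full knowledge of the model and the faults. No bounded tracking input then has a smaller ultimate peak or asymptotically less energy per window. For locally Lipschitz controllers that do not know the size of the coefficient, some growth bound on the reversals is shown to be necessary. An application to nonredundant manipulators and a worked example are included.
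\end{abstract}

\section{Introduction}

In formation tracking, followers must keep given offsets from a leader that only some of them observe. Actuator faults make the gain from a command to its effect unknown and time-varying. Feng and Hu \cite[Theorem 2]{FH} combined a distributed leader estimator with a Nussbaum gain \cite{Nus} to obtain asymptotic formation tracking under such faults on a directed graph. Their design needs a known regressor for each agent, and estimator gains above thresholds set by the leader and the graph. Its control coefficient is a scalar, the product of a positive fault factor and a nonvanishing function of the state. For continuous data the sign is therefore unknown but fixed. Polarity faults that come and go, or a drifting misalignment between actuators and sensors, are not covered. No bound relates the input to the effort that the task requires.

Earlier work on unknown control directions follows three main lines. The first uses Nussbaum gains. It covers nonidentical directions with actuator faults \cite{WWG}, prescribed performance for strict-feedback agents with coefficients of fixed sign \cite{LWH}, and square gain matrices that become sign definite after multiplication by an auxiliary matrix \cite{ZHS}. Fault-induced sign switching and intermittent reverse faults are studied by adaptive methods in \cite{Multi,Fang}. The second line is funnel control \cite{IRS,LT,BIR}, which is model-free and allows asymptotic tracking. The input bound of \cite{BIR} rests on a high-gain property that a coefficient of alternating sign does not have. The third line is designed for changing directions. Extremum seeking \cite{SK} even allows the coefficient to cross zero, but gives semiglobal practical stability, and the recent tracking result \cite{WTP} is also semiglobal and practical. Periodic switching functions \cite{Dra,OHP} give exact tracking for scalar outputs and tolerate sign jumps, with a discontinuous input whose amplitude is built from known bounds on the uncertainty.

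This paper strengthens \cite[Theorem 2]{FH} as follows.

\textbf{(a)} Formation tracking is achieved globally, at any prescribed rate, with no regressor and no gain threshold (Theorems \ref{T1} and \ref{T2}). The coefficient may be a state-dependent matrix of full row rank with no definiteness property. The data and the pseudoinverse of this matrix need only be locally bounded, and its direction need only have left limits in time. The error bound does not depend on the followers' dynamics or faults.

\textbf{(b)} Not knowing the model and the faults costs asymptotically no control effort. Suppose that the data are uniform near the formation trajectory (Assumption \ref{A3}), and that the number of direction changes up to time $t$ is $o(\omega(t))$, where the design function $\omega$ may grow as fast as desired.
\begin{itemize}
\item The inputs are bounded, even under infinitely many reversals and rotations with no dwell time (Theorem \ref{T2}). Section V shows that one reversal per unit time already prevents tracking with bounded signals under the law of \cite{FH} and under a standard law from \cite{BIR}.
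\item With piecewise uniform continuity in addition (Assumption \ref{A4}), the inputs converge in mean square to the minimum-norm inverse-dynamics inputs. Their ultimate peak and their asymptotic energy per window are minimal among all bounded tracking inputs, including noncausal ones (Theorem \ref{T3}).
\end{itemize}

\textbf{(c)} The growth bound cannot be dropped. For every locally Lipschitz controller that tolerates finitely many jumps of a coefficient of unknown size, some locally finite pattern of pure sign reversals makes the input unbounded (Theorem \ref{T4}).

The main contribution is (b). For scalar coefficients, (a) is close to what one obtains by restarting a funnel controller after each reversal. We know of no earlier result that attains the minimal input without a model under persistent changes of direction. For \cite{Multi,Fang}, this comparison rests on the abstracts alone.

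Several ingredients are borrowed. Separating a network layer from a local tracking layer follows \cite{FH,LWH,MRS}, and time-varying state scaling is familiar from \cite{SWHK}. The singular gain and the barrier argument come from funnel control, and the search through a dense set of feedbacks goes back to M\aa rtensson \cite{Mar}. Letting a reversal push the error to the next member of a periodic family of surfaces is Drakunov's idea \cite{Dra}. The new step is to index these surfaces by the input amplitude and to pack them ever more densely, so that the amplitude spent on a change of direction tends to zero.

Section II formulates the problem and Section III proves the main results. Section IV treats manipulators, Section V gives an example, and Section VI concludes.

\section{Preliminaries and Problem Formulation}

\subsection{Notation}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\col(\cdot)$ stacks vectors. Let $\mathbb S$ be the unit sphere of $\R^n$ and $\mathbb B^p$ the closed unit ball of $\R^p$. For maps on $\mathbb S$, $\|\cdot\|_\infty$ is the supremum norm. If $G$ has full row rank, then $G^+=G^T(GG^T)^{-1}$. Total variation on $[0,t]$ is $\Var_{[0,t]}$. Unless stated otherwise, limits and $o(1)$ terms refer to $t\to\infty$. Solutions are understood in the sense of Carath\'eodory and need not be unique.

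\subsection{Graph Theory}
The directed graph $\bar{\mathcal G}$ has the leader $0$ and the followers $\mathcal V=\{1,\dots,N\}$ as nodes. The weight $a_{ij}$ is positive if follower $i$ receives information from node $j\ne i$, and is zero otherwise. The matrix $H\in\R^{N\times N}$ has entries $H_{ii}=\sum_{j=0}^Na_{ij}$ and $H_{ij}=-a_{ij}$ for $j\neq i$. Its $i$th row sum is $a_{i0}$.

\subsection{Problem Formulation}
Follower $i$ and its faulty actuators obey
\begin{equation}\label{plant}
\begin{aligned}
\dot x_{i,k}&=x_{i,k+1}\quad(1\le k<m),& y_i&=x_{i,1},\\
\dot x_{i,m}&=f_i(t,x_i)+g_i(t,x_i)u_{ai},\qquad& u_{ai}&=\phi_i(t)u_i+\psi_i(t),
\end{aligned}
\end{equation}
where $x_{i,k}\in\R^n$, $x_i=\col(x_{i,1},\dots,x_{i,m})$ and $u_i\in\R^{p_i}$. The drift $f_i$, the matrices $g_i$ and $\phi_i$, and the float fault $\psi_i$ are all unknown. Put
\[
F_i=f_i+g_i\psi_i,\qquad G_i=g_i\phi_i\in\R^{n\times p_i},\qquad \Gamma_i=G_i/\|G_i\|,
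\]
so that $\dot x_{i,m}=F_i+G_iu_i$. We call $\Gamma_i$ the \emph{control direction}. The coefficient is \emph{scalar} if $G_i=b_i(t,x_i)I_n$.

The leader obeys $\dot x_{0,k}=x_{0,k+1}$ for $k<m$ and $\dot x_{0,m}=u_0(t)$, with $y_0=x_{0,1}$. Given offsets $\varDelta_i\in\R^n$, define the desired states $x_i^*=x_0+\col(\varDelta_i,0,\dots,0)$ and the errors $e_i=x_i-x_i^*$, with blocks $e_{i,k}$. The input of least norm that gives $\dot e_{i,m}=0$, and its value on the desired trajectory, are
\[
u_i^\circ(t,x)=G_i^+(t,x)\big(u_0(t)-F_i(t,x)\big),\qquad u_i^*(t)=u_i^\circ(t,x_i^*(t)).
\]
No agent can compute either of them.

\begin{problem}
Find continuous control laws, each using only time, the agent's own state, and its states and offsets relative to its neighbors, such that (P1) $e_i(t)\to0$, (P2) $u_i$ is bounded, and (P3) $\int_t^{t+1}\|u_i-u_i^*\|^2ds\to0$.
\end{problem}

Objective (P1) is the one in \cite{FH}. It will need only the first two assumptions below. The third is added for (P2) and the fourth for (P3). None of the constants in them is known to the controller.

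\begin{condition}\label{A1}
Every follower is reachable from the leader in $\bar{\mathcal G}$, and $u_0$ is measurable and bounded.
\end{condition}

\begin{condition}\label{A2}
$F_i$ and $G_i$ are measurable in $t$ and continuous in $x_i$, and $G_i$ has full row rank. The maps $F_i$, $G_i$, $G_i^+$ are bounded on bounded sets of $(t,x_i)$. For each $T>0$, $\Gamma_i(t,\cdot)$ converges uniformly on compact sets as $t\uparrow T$.
\end{condition}

\begin{condition}\label{A3}
For some $r_0>0$, the maps $F_i$, $G_i$, $G_i^+$ are bounded on the tube $\{(t,x):t\ge0,\ \|x-x_i^*(t)\|\le r_0\}$. Moreover, $\Gamma_i(t,x_i^*(t)+e)\to\Gamma_i^*(t):=\Gamma_i(t,x_i^*(t))$ as $e\to0$, uniformly in $t$.
\end{condition}

\begin{condition}\label{A4}
The input $u_0$ is uniformly continuous. There are times $0=\tau_0<\tau_1<\cdots$ with $\tau_{l+1}-\tau_l\ge\tau>0$ such that $F_i$ and $G_iG_i^T$, evaluated at $(t,x_i^*(t)+e)$, have a common modulus of continuity in $(t,e)$ on the sets $[\tau_l,\tau_{l+1})\times\{\|e\|\le r_0\}$.
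\end{condition}

To count direction changes, let $\nu_i(t,\delta)$ be the least number of intervals into which $[0,t]$ can be divided so that, on the interior of each, the values of $\Gamma_i^*$ are within $\delta$ of one another. Cutting wherever the variation passes a multiple of $\delta$ gives
\begin{equation}\label{var}
\nu_i(t,\delta)\le1+\delta^{-1}\Var_{[0,t]}\Gamma_i^*.
\end{equation}
Under Assumption \ref{A2}, the sign of a scalar coefficient depends on $t$ only. If it reverses $R_i(t)$ times in $[0,t]$, then $\nu_i(t,\delta)\le R_i(t)+1$.

\begin{remark}
The setting of \cite{FH} is the scalar case with $R_i\equiv0$. It satisfies Assumptions \ref{A1} and \ref{A2} when read with Carath\'eodory regularity and with the positive lower bound on the faulty coefficient that the proof in \cite{FH} uses (see also Remark \ref{Rlow}). The present model further allows redundant actuators to fail completely, as long as the rank is kept. Assumption \ref{A4} places no dwell time on reversals or rotations of the input, because $G_iG_i^T$ is unchanged when $G_i$ is multiplied on the right by an orthogonal matrix.
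\end{remark}

\begin{lemma}\label{L1}
Under Assumption \ref{A1}, $H$ is invertible and $\gamma=H^{-1}1_N$ has positive entries. If $W>0$ and $\|s_j\|\le\gamma_jW$ for all $j$, with equality for $j=i$, then $\|s_i\|^{-1}s_i^T\sum_jH_{ij}s_j\ge W$.
\end{lemma}

\begin{IEEEproof}
The first claim is standard: $H$ is a nonsingular M-matrix, so $H^{-1}$ is entrywise nonnegative \cite{BP}. Since $H_{ij}\le0$ for $j\ne i$, the expression in the second claim is at least $W\sum_jH_{ij}\gamma_j=W$.
\end{IEEEproof}

For $G$ of full row rank and $w\in\mathbb S$, let $v_G(w)=-G^Tw/\|G^Tw\|$. This is the unit input that pushes hardest against $w$.

\begin{lemma}\label{L2}
Let $G$ and $M$ have full row rank and the same size, and let $w\in\mathbb S$, $d\in\R^n$ and $\beta\ge0$.

(a) If $\|v-v_G(w)\|\le\varepsilon<1$ and $(1-\varepsilon)\kappa\ge\|G^+d\|+\beta\|G^+\|$, then $w^T(d+\kappa Gv)\le-\beta$.

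(b) $\|v_G(w)-v_M(w)\|\le2\|G\|\|G^+\|\,\big\|G/\|G\|-M\big\|$.
\end{lemma}

\begin{IEEEproof}
From $w^T=(G^Tw)^TG^+$ we get $\|G^Tw\|\|G^+\|\ge1$ and $w^Td\le\|G^Tw\|\|G^+d\|$. Also $w^TGv\le-(1-\varepsilon)\|G^Tw\|$. Hence $w^T(d+\kappa Gv)\le-\beta\|G^Tw\|\|G^+\|\le-\beta$. For (b), use $\|a/\|a\|-a'/\|a'\|\|\le2\|a-a'\|/\|a\|$ with $a=G^Tw/\|G\|$ and $a'=M^Tw$.
\end{IEEEproof}

\begin{lemma}\label{L3}
There is a locally Lipschitz map $Q:[0,\infty)\times\mathbb S\to\mathbb B^p$, depending only on $n$ and $p$, with the following property. For every continuous $q:\mathbb S\to\mathbb B^p$ and every $\varepsilon>0$ there is $L$ such that each interval $(\theta_0,\theta_0+L]$, $\theta_0\ge0$, contains a point $\theta$ with $\|Q(\theta,\cdot)-q\|_\infty<\varepsilon$.
\end{lemma}

\begin{IEEEproof}
Enumerate as $q^{(0)},q^{(1)},\dots$ the maps $w\mapsto P(w)/\max\{1,\|P(w)\|\}$, where $P:\R^n\to\R^p$ is a polynomial map with rational coefficients. They are Lipschitz on $\mathbb S$, and dense in $C(\mathbb S,\mathbb B^p)$ by the Stone--Weierstrass theorem. Set $Q(0,\cdot)=0$, and $Q(j,\cdot)=q^{(l)}$ when $j$ is an odd multiple of $2^l$. Interpolate linearly between consecutive integers. Then $q^{(l)}$ recurs with period $2^{l+1}$. Choose $l$ with $\|q^{(l)}-q\|_\infty<\varepsilon$ and take $L=2^{l+1}$.
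\end{IEEEproof}

\section{Main Result}

Each follower runs an $n$-dimensional linear generator, which produces a reference $\eta_i$ for $x_{i,m}$. A static feedback keeps $z_i=x_{i,m}-\eta_i$ inside a shrinking ball of radius $\rho_i$. The design uses positive $C^1$ functions $\lambda_i,\rho_i,\omega_i$ on $[0,\infty)$ with
\begin{equation}\label{design}
\begin{gathered}
\lambda_i\ge1,\qquad\lambda_i\to\infty,\qquad\dot\lambda_i/\lambda_i^2\to0,\qquad\lambda_i^2\rho_j\to0\ \text{ whenever }H_{ij}\ne0,\\
\dot\omega_i\ge0,\qquad\dot\omega_i/\omega_i\to\infty,\qquad\beta_i:=|\dot\rho_i|+\rho_i\dot\omega_i/\omega_i\to0.
\end{gathered}
\end{equation}
For any $\rho_0,\omega_0>0$, the following choice satisfies \eqref{design} on every network:
\begin{equation}\label{choice}
\lambda_i=2\ee^{t},\qquad\rho_i=\rho_0\ee^{-3t},\qquad\omega_i=\omega_0\ee^{t^2}.
\end{equation}

\begin{remark}\label{Rrate}
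Both $\lambda_i$ and $\omega_i$ may grow as fast as desired. For a positive continuous $v$, put $\mathcal I[v](t)=\int_t^\infty\ee^{-s}\min_{[0,s]}v\,ds$. This function and its derivative are at most $\ee^{-t}v(t)$ in magnitude. Take any positive continuous decay profile $\varrho$, and any positive $C^1$ function $\omega$ with $\dot\omega\ge0$ and $\dot\omega/\omega\to\infty$. Let all agents use $\omega$, $\lambda=1/\mathcal I[\min\{1,\varrho\}]$ and $\rho=\mathcal I[1/(\lambda^2+\dot\omega/\omega)]$. Then \eqref{design} holds and $1/\lambda\le\varrho$.
\end{remark}

\subsection{Distributed Reference Generator Design}

\textbf{\textit{Distributed Reference Generator}}: choose $c_1,\dots,c_m$ with $c_m=1$ such that $\sum_kc_ks^{k-1}$ is Hurwitz, and let
\begin{equation}\label{gen}
\dot\eta_i=-\sum_{k=1}^mc_k\lambda_i^{m+2-k}\,\bar e_{i,k},\qquad\eta_i(0)=x_{i,m}(0),\qquad\bar e_{i,k}=\sum_{j=0}^Na_{ij}(e_{i,k}-e_{j,k}),
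\end{equation}
where $e_{0,k}=0$. The signals $\bar e_{i,k}=\sum_jH_{ij}e_{j,k}$ involve only relative states and relative offsets. For the analysis, define
\[
\underline\lambda=\min_i\lambda_i,\qquad E=\max_i\|e_i(0)\|+\sup_t\|u_0(t)\|+\max_{H_{ij}\ne0}\ \sup_t\lambda_i^2(t)\rho_j(t).
\]

\begin{theorem}\label{T1}
Let Assumption \ref{A1} and \eqref{design} hold. There is a constant $C$, depending only on $H$, the $c_k$ and the functions $\lambda_j$, with the following property. Every trajectory of \eqref{plant} and \eqref{gen} on $[0,T)$, $T\le\infty$, along which $\|z_j\|\le\rho_j$ for all $j$, satisfies
\begin{equation}\label{rate}
\|e_{i,k}(t)\|\le CE\,\underline\lambda(t)^{-(m+2-k)},\qquad\|\dot\eta_i(t)\|\le CE.
\end{equation}
If $T=\infty$ and $u_0$ is uniformly continuous, then also $\dot\eta_i-u_0\to0$.
\end{theorem}

\begin{IEEEproof}
The constants $\alpha,t_*,C_1,C_2,\dots$ below depend on the same data as $C$.

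\textbf{Step (i)}: scaled dynamics. Define
\[
\xi_{i,k}=\lambda_i^{m+2-k}\bar e_{i,k},\qquad\zeta_i=\lambda_i^2\sum_jH_{ij}z_j,\qquad\sigma_i=\sum_{k=1}^mc_k\xi_{i,k}-\zeta_i,
\]
and $\xi_i=\col(\xi_{i,1},\dots,\xi_{i,m-1})$, which is absent if $m=1$. Then $\dot\eta_i=-\sigma_i-\zeta_i$ and $\|\zeta_i\|\le C_1E$. Since $\xi_{i,m}=\sigma_i+\zeta_i-\sum_{k<m}c_k\xi_{i,k}$,
\begin{equation}\label{xi}
\dot\xi_i=\lambda_i\big[A\xi_i+B(\sigma_i+\zeta_i)+(\dot\lambda_i/\lambda_i^2)\Lambda\xi_i\big].
\end{equation}
Here $A$ is the Hurwitz block companion matrix of the chosen polynomial, $B=\col(0,\dots,0,I_n)$ and $\Lambda=\operatorname{diag}\{m+1,\dots,3\}\otimes I_n$. Next,
\[
\sigma_i=\sum_{k<m}c_k\xi_{i,k}+\lambda_i^2\sum_jH_{ij}(\eta_j-x_{0,m}).
\]
Differentiating this identity gives
\begin{equation}\label{sigma}
\dot\sigma_i=\lambda_i^2\Big[-\sum_jH_{ij}(\sigma_j+u_0)+r_i\Big],
\end{equation}
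where $r_i=\lambda_i^{-2}\sum_{k<m}c_k\dot\xi_{i,k}+2\dot\lambda_i\lambda_i^{-3}(\sigma_i-\sum_{k<m}c_k\xi_{i,k})-\sum_jH_{ij}\zeta_j$. By \eqref{design} and \eqref{xi},
\begin{equation}\label{rem}
\|r_i\|\le C_2\lambda_i^{-1}(\|\xi_i\|+\|\sigma_i\|)+C_2\max_j\|\zeta_j\|.
\end{equation}

\textbf{Step (ii)}: proof of \eqref{rate}. Let $A^TP+PA=-I$ and $|\xi|_P=(\xi^TP\xi)^{1/2}$. Because $\dot\lambda_i/\lambda_i^2\to0$, there are $\alpha>0$ and $t_*$ such that, for $t\ge t_*$ and $\xi_i\neq0$,
\[
\tfrac{d}{dt}|\xi_i|_P\le\lambda_i\big[-2\alpha|\xi_i|_P+C_3(\|\sigma_i\|+\|\zeta_i\|)\big].
\]
Put $\ell=\alpha/(C_3\max_j\gamma_j)$ and $V=\max_i\max\{\ell|\xi_i|_P,\|\sigma_i\|/\gamma_i\}$. Almost everywhere, $\dot V$ equals the derivative of any term that attains the maximum. Let $t\ge t_*$ and $V>0$. If $V=\ell|\xi_i|_P$, then $\dot V\le\lambda_i(-\alpha V+C_4E)$. If $V=\|\sigma_i\|/\gamma_i$, then Lemma \ref{L1}, \eqref{sigma} and \eqref{rem} give
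\[
\gamma_i\dot V\le\lambda_i^2(-V+C_4V/\lambda_i+C_4E).
\]
Enlarge $t_*$ so that $\underline\lambda\ge2C_4$ from then on. Then $\dot V\le0$ at almost every $t\ge t_*$ where $V>C_5E$, so $V(t)\le\max\{V(t_*),C_5E\}$. On $[0,t_*]$ the coefficients in \eqref{xi}--\eqref{rem} are bounded, and Gr\"onwall's inequality gives $V\le C_6E$. Thus $\sigma_i$, $\dot\eta_i$ and all $\xi_{i,k}$, $k\le m$, are bounded by a constant times $E$. Inverting $H$ proves \eqref{rate}.

\textbf{Step (iii)}: the limit. If $T=\infty$, then $\zeta_i\to0$ by \eqref{design}, and $r_i\to0$ by \eqref{rem}. Fix $h>0$. For given $t\ge h$, define on $[t-h,t]$
\[
W(s)=\max_i\frac{\|\sigma_i(s)+u_0(t)\|}{\gamma_i},\qquad
\epsilon_t=\max_i\sup_{s\in[t-h,t]}\big(\|r_i(s)\|+a_{i0}\|u_0(s)-u_0(t)\|\big).
\]
By Lemma \ref{L1} and \eqref{sigma}, $\dot W\le-\underline\lambda^2(W-\epsilon_t)/\max_j\gamma_j$ almost everywhere on $\{W>\epsilon_t\}$. Hence
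\[
W(t)\le\epsilon_t+W(t-h)\exp\Big(-\int_{t-h}^t\underline\lambda^2ds\big/\max_j\gamma_j\Big).
\]
The last term tends to zero by Step (ii). Also $\limsup_t\epsilon_t\to0$ as $h\to0$, by uniform continuity. Therefore $\sigma_i+u_0\to0$, and so $\dot\eta_i-u_0\to0$.
\end{IEEEproof}

\subsection{Fault-Tolerant Formation Tracking Control}

\textbf{\textit{Fault-Tolerant Controller}}: let $Q_i$ be the map of Lemma \ref{L3} for $p=p_i$. On the domain $\|z_i\|<\rho_i$, set
\begin{equation}\label{ctrl}
u_i=\kappa_i\,Q_i(\theta_i,w_i),\qquad\kappa_i=\frac{\|z_i\|}{\rho_i-\|z_i\|},\qquad\theta_i=\omega_i\kappa_i,\qquad w_i=\frac{z_i}{\|z_i\|},
\end{equation}
with $u_i=0$ at $z_i=0$. This feedback is locally Lipschitz, and $\|u_i\|\le\kappa_i$. We call $\kappa_i$ the amplitude and $\theta_i$ the phase.

For a scalar coefficient, the proofs use Lemma \ref{L3} only for $q(w)=\pm w$. One may then take $Q_i(\theta,w)=\cos(\pi\theta)w$ instead, which gives
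\begin{equation}\label{cos}
u_i=\frac{z_i}{\rho_i-\|z_i\|}\cos\Big(\frac{\pi\omega_i\|z_i\|}{\rho_i-\|z_i\|}\Big).
\end{equation}
Along a solution, $\dot z_i=F_i-\dot\eta_i+G_iu_i$. The analysis compares the amplitude with the \emph{demand}
\[
D_i(t)=\|G_i^+(F_i-\dot\eta_i)\|+\beta_i\|G_i^+\|.
\]

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} and the design conditions \eqref{design} hold. For any initial states of the agents, the closed loop \eqref{plant}, \eqref{gen}, \eqref{ctrl} has a solution, and every maximal solution has the following properties.

(a) It exists on $[0,\infty)$ and satisfies \eqref{rate}. In particular, (P1) holds, and by Remark \ref{Rrate} its rate can be prescribed.

(b) If follower $i$ satisfies Assumption \ref{A3} and
\begin{equation}\label{growth}
\nu_i(t,\delta)/\omega_i(t)\to0\quad\text{for every }\delta>0,
\end{equation}
then $\kappa_i$ and $u_i$ are bounded.

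(c) If, in addition to the hypotheses of (b), $u_0$ is uniformly continuous, then for every $h>0$
\begin{equation}\label{local}
\|u_i(t)\|\le\sup_{s\in[t-h,t]}\|u_i^\circ(s,x_i(s))\|+o(1).
\end{equation}

(d) If follower $i$ has a scalar coefficient and uses \eqref{cos}, then at every $t$ with $R_i(t)<\infty$
\begin{equation}\label{alltime}
\|u_i(t)\|\le\sup_{[0,t]}D_i+\frac{R_i(t)+2}{\omega_i(t)}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The closed loop satisfies the Carath\'eodory conditions on the relatively open set where $\|z_j\|<\rho_j(t)$ for all $j$, and it starts at $z_j=0$. Hence maximal solutions exist. If one of them has a finite existence interval $[0,T)$, its graph lies in no compact subset of this set \cite{Hale}. Fix a maximal solution. Theorem \ref{T1} applies to it. We consider one follower and drop its index.

\textbf{Step 1}: a barrier for the phase. Let $[t_1,t_2]\subset[0,T)$, let $0<\varepsilon<1/2$, and let $q:\mathbb S\to\mathbb B^p$ be continuous. Suppose that $\theta^*>0$ satisfies $\theta^*\ge\theta(t_1)$ and
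\begin{enumerate}
\item[(B1)] $\|Q(\theta^*,\cdot)-q\|_\infty<\varepsilon$;
\item[(B2)] $\|v_G(w)-q(w)\|\le\varepsilon$ at almost every time in $[t_1,t_2]$ at which $\theta>\theta^*$;
\item[(B3)] $(1-2\varepsilon)\theta^*\ge\omega(t_2)\sup_{[t_1,t_2]}D$.
\end{enumerate}
We claim that $\theta\le\theta^*$ on $[t_1,t_2]$.

By continuity, (B1) holds for all phases in some interval $[\theta^*,\theta']$ with $\theta'>\theta^*$. If the claim fails, there are $s_1<s_2$ in $[t_1,t_2]$ with $\theta(s_1)=\theta^*$ and $\theta^*<\theta\le\theta'$ on $(s_1,s_2]$. Almost everywhere on this interval, $\|Q(\theta,w)-v_G(w)\|\le2\varepsilon$. Since $\omega$ is nondecreasing, (B3) gives $(1-2\varepsilon)\kappa\ge D$ there. Write $Z=\|z\|$. Lemma \ref{L2}(a) with $d=F-\dot\eta$ yields $\dot Z=w^T\dot z\le-\beta$. Differentiating $\theta=\omega Z/(\rho-Z)$, we obtain
\[
\frac{\dot\theta}{\theta}=\frac{\rho}{Z(\rho-Z)}\Big[\dot Z-\frac Z\rho\dot\rho+\frac{Z(\rho-Z)}{\rho}\frac{\dot\omega}{\omega}\Big]\le\frac{\rho\,(\dot Z+\beta)}{Z(\rho-Z)}\le0.
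\]
This contradicts $\theta(s_2)>\theta(s_1)$.

\textbf{Step 2}: proof of (a). Suppose that $T<\infty$. By Theorem \ref{T1}, $x$ and $\dot\eta$ are bounded on $[0,T)$. Hence $\bar D=\sup_{[0,T)}D$ is finite, and the blocks $x_1,\dots,x_{m-1}$ and $\eta$ have limits at $T$. The last block need not converge, because $w$ may keep turning. We therefore define
\[
X(w)=\col\big(x_1(T^-),\dots,x_{m-1}(T^-),\ \eta(T^-)+\rho(T)w\big),\qquad w\in\mathbb S.
\]
Take a compact set $K$ containing the trajectory and $X(\mathbb S)$, and let $\chi$ bound $\|G\|\|G^+\|$ on $[0,T]\times K$. The limit $\Gamma^-=\lim_{t\uparrow T}\Gamma(t,\cdot)$ is continuous on $K$, and its $n$th singular value is at least $1/\chi$. So $q(w)=v_{\Gamma^-(X(w))}(w)$ is well defined and continuous.

We have $x_m=\eta+\rho w-\rho w/(1+\kappa)$. Thus $x(t)-X(w(t))$ is small when $t$ is close to $T$ and $\kappa(t)$ is large. Consequently there are $t_1<T$ and $\kappa_0>0$ such that
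\[
\|\Gamma(t,x(t))-\Gamma^-(X(w(t)))\|\le1/(8\chi)\quad\text{whenever }t_1\le t<T\text{ and }\kappa(t)\ge\kappa_0.
\]
At these times, Lemma \ref{L2}(b) gives $\|v_G(w)-q(w)\|\le1/4$. By Lemma \ref{L3}, some
\[
\theta^*>\max\{\theta(t_1),\ \omega(T)\kappa_0,\ 2\omega(T)\bar D\}
\]
satisfies (B1) with $\varepsilon=1/4$. Conditions (B2) and (B3) then hold for every $t_2<T$. By Step 1, $\theta$ and hence $\kappa$ are bounded on $[0,T)$. This is true for every follower, so the graph of the solution lies in a compact subset of the domain, a contradiction. Thus $T=\infty$, and Theorem \ref{T1} gives (a).

\textbf{Step 3}: the cost of a change of direction. Assume the hypotheses of (b). Let $\chi$ now bound $\|G\|\|G^+\|$ on the tube. Fix $\varepsilon\in(0,1/2)$ and put $\delta=\varepsilon/(6\chi)$. Since $e\to0$, there is $t_0$ after which the solution is in the tube and $\|\Gamma(t,x(t))-\Gamma^*(t)\|\le\delta$. The range of $\Gamma^*$ is bounded, so it contains finitely many matrices $M_1,\dots,M_J$ that form a $\delta$-net of it. Lemma \ref{L3} provides one $L$ that serves all the maps $v_{M_j}$ with accuracy $\varepsilon$. This $L$ does not depend on time.

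Let $t>s\ge t_0$, and put $\Theta=\omega(t)\sup_{[s,t]}D/(1-2\varepsilon)$. Divide $[s,t]$ into at most $\nu(t,\delta)$ intervals as in the definition of $\nu$. On the interior of each such interval $[t_1,t_2]$, the direction $\Gamma(\cdot,x(\cdot))$ stays within $3\delta$ of a single $M_j$. By Lemma \ref{L2}(b), (B2) holds with $q=v_{M_j}$. With $\theta_0=\max\{\theta(t_1),\Theta\}$, choose $\theta^*\in(\theta_0,\theta_0+L]$ satisfying (B1). Condition (B3) follows from $\theta^*>\Theta$. Step 1 now gives
\[
\max\{\theta(t_2),\Theta\}\le\max\{\theta(t_1),\Theta\}+L.
\]
Summing over the intervals and dividing by $\omega(t)$ yields
\begin{equation}\label{key}
\kappa(t)\le\max\Big\{\frac{\omega(s)}{\omega(t)}\kappa(s),\ \frac{\sup_{[s,t]}D}{1-2\varepsilon}\Big\}+L\,\frac{\nu(t,\delta)}{\omega(t)}.
\end{equation}

\textbf{Step 4}: proof of (b) and (c). The demand $D$ is bounded, by Assumptions \ref{A2} and \ref{A3} and by \eqref{rate}. Taking $s=t_0$ in \eqref{key} and using \eqref{growth} proves (b).

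If $u_0$ is uniformly continuous, then $\dot\eta-u_0\to0$ by Theorem \ref{T1}. Since $\beta\to0$, we get $D(t)=\|u^\circ(t,x(t))\|+o(1)$. Now take $s=t-h$ in \eqref{key}. The amplitude $\kappa$ is bounded, and $\omega(t-h)/\omega(t)\to0$ because $\dot\omega/\omega\to\infty$. Hence
\[
\limsup_{t\to\infty}\Big(\kappa(t)-\sup_{s\in[t-h,t]}\|u^\circ(s,x(s))\|\Big)\le\frac{2\varepsilon}{1-2\varepsilon}\sup_{[0,\infty)}D.
\]
Letting $\varepsilon\to0$ proves (c).

\textbf{Step 5}: proof of (d). Here $v_G(w)=-\operatorname{sgn}(b)w$, and $\theta(0)=0$. Divide $[0,t]$ into intervals on whose interiors the sign is constant and alternates, numbered $l=0,1,\dots$ with $l\le R(t)$. Let $j$ be the least integer above $\omega(t)\sup_{[0,t]}D$ for which $(-1)^j=-\operatorname{sgn}(b)$ on interval $0$. Then $j\le\omega(t)\sup_{[0,t]}D+2$. On interval $l$, apply Step 1 with $\theta^*=j+l$ and $q(w)=(-1)^{j+l}w$. The left sides of (B1) and (B2) vanish, and (B3) holds for small $\varepsilon$. By induction on $l$, $\theta(t)\le j+R(t)$. Dividing by $\omega(t)$ gives \eqref{alltime}.
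\end{IEEEproof}

\begin{remark}
By \eqref{var}, the choice \eqref{choice} satisfies \eqref{growth} whenever the variation of $\Gamma_i^*$ grows at most exponentially, whatever the unknown constants are. Examples are $\lfloor\ee^t\rfloor$ reversals by time $t$, and a planar gain matrix that rotates forever at constant speed.
\end{remark}

\subsection{Optimality of the Input and Necessity of a Growth Bound}

\begin{theorem}\label{T3}
Let Assumptions \ref{A1}--\ref{A4} hold.

(a) Let $u_i$ be any bounded measurable input, causal or not, under which $e_i\to0$. Then, for every $h>0$,
\begin{equation}\label{pyth}
\int_t^{t+h}\|u_i\|^2ds=\int_t^{t+h}\|u_i^*\|^2ds+\int_t^{t+h}\|u_i-u_i^*\|^2ds+o(1),
\end{equation}
and $\operatorname{ess\,lim\,sup}_{t\to\infty}\|u_i(t)\|\ge\limsup_{t\to\infty}\|u_i^*(t)\|$.

(b) If \eqref{design} and \eqref{growth} hold, the controller \eqref{gen}, \eqref{ctrl} solves Problem 1 and attains both lower bounds:
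\[
\int_t^{t+1}\|u_i-u_i^*\|^2ds\to0,\qquad\limsup_{t\to\infty}\|u_i(t)\|=\limsup_{t\to\infty}\|u_i^*(t)\|.
\]
\end{theorem}

\begin{IEEEproof}
Drop the index $i$. Let $\mu(t,e)=(GG^T)^{-1}(u_0-F)$, evaluated at $(t,x^*(t)+e)$, so that $u^\circ=G^T\mu$. By Assumptions \ref{A3} and \ref{A4}, the functions $\mu$ and $\|u^\circ\|^2=\mu^T(u_0-F)$ are bounded and have a common modulus of continuity $\varpi$ on the sets in Assumption \ref{A4}. Since $G=\|GG^T\|^{1/2}\,\Gamma$, the same assumptions show that $G(t,x^*+e)-G(t,x^*)\to0$ as $e\to0$, uniformly in $t$. Hence $u^\circ(t,x(t))-u^*(t)\to0$ along any trajectory with $e\to0$.

\textbf{Step (i)}: proof of \eqref{pyth}. Along the trajectory, $\dot e_m=G(u-u^\circ)$ is bounded, and
\[
\|u\|^2-\|u^\circ\|^2-\|u-u^\circ\|^2=2(u^\circ)^T(u-u^\circ)=2\mu^T\dot e_m.
\]
Fix $\varsigma>0$ and let $\epsilon_t=\sup_{s\ge t}\|e(s)\|$. Cut $[t,t+h]$ at the points $\tau_l$, and further into pieces of length at most $\varsigma$. This needs at most $J$ pieces, with $J$ independent of $t$. On a piece with left endpoint $t'$, replace $\mu$ by the constant $\mu(t',0)$. For large $t$ this gives
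\[
\Big|\int_t^{t+h}\mu^T\dot e_m\,ds\Big|\le2J\epsilon_t\sup\|\mu\|+h\,\varpi(\varsigma+\epsilon_t)\operatorname{ess\,sup}\|\dot e_m\|.
\]
Letting $t\to\infty$ and then $\varsigma\to0$ shows that the integral tends to zero. Replacing $u^\circ$ by $u^*$ proves \eqref{pyth}.

\textbf{Step (ii)}: the lower bound on the peak. Let $h\le\tau/2$. Each $t\in[\tau_l,\tau_{l+1})$ is an endpoint of an open interval $I_t\subset[\tau_l,\tau_{l+1})$ of length $h$. By \eqref{pyth},
\[
\|u^*(t)\|^2\le\frac1h\int_{I_t}\|u^*\|^2ds+\varpi(h)\le\operatorname*{ess\,sup}_{I_t}\|u\|^2+\varpi(h)+o(1).
\]
Letting $t\to\infty$ and then $h\to0$ completes (a).

\textbf{Step (iii)}: proof of (b). By Theorem \ref{T2}, part (a) applies to the closed-loop input. By \eqref{local},
\[
\|u(s)\|^2\le\sup_{[s-h,s]}\|u^*\|^2+o(1).
\]
Together with (a), this gives equality of the ultimate peaks. Next let $h\le\tau$. Outside $\bigcup_l[\tau_l,\tau_l+h)$, the supremum is at most $\|u^*(s)\|^2+\varpi(h)$. The excluded set meets $[t,t+1]$ in measure at most $h(2+1/\tau)$. Therefore
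\[
\limsup_{t\to\infty}\int_t^{t+1}\big(\|u\|^2-\|u^*\|^2\big)ds\le\varpi(h)+h(2+1/\tau)\sup\|u\|^2.
\]
Let $h\to0$, and apply \eqref{pyth} with window length $1$.
\end{IEEEproof}

Any locally bounded growth profile for the number of reversals can be accommodated by choosing $\omega_i$. We now show that no single controller accommodates all of them. Consider one follower and a leader at rest at the origin, with
\begin{equation}\label{toy}
\dot y=1+b(t)u,\qquad y(0)=0.
\end{equation}
Call a controller \emph{regular} if it has the form $u=\mathcal K_1(t,y,\eta)$, $\dot\eta=\mathcal K_2(t,y,\eta)$, $\eta(0)=\eta^0$. Here $\eta$ has any finite dimension, and $\mathcal K_1,\mathcal K_2$ are locally Lipschitz on a relatively open domain that contains the initial point. The law \eqref{gen}, \eqref{cos} is regular.

\begin{theorem}\label{T4}
Suppose that a regular controller gives \eqref{toy} a global solution with bounded $y$ for every step function $b$ with finitely many jumps and values in $[-1,1]\setminus\{0\}$. Then there is $b:[0,\infty)\to\{-1,1\}$, with finitely many reversals in each bounded interval, for which the solution is global and $u$ is unbounded. For this $b$, Assumptions \ref{A1}--\ref{A4} hold and $|u^*|\equiv1$.
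\end{theorem}

\begin{IEEEproof}
Start with $t_1=0$. Suppose that $b$ has been defined on $[0,t_l)$ with values $\pm1$ and finitely many jumps. Continue it provisionally by the constant $\bar b=1/(2l)$, and let $\bar X=(\bar y,\bar\eta)$ be the resulting global solution. Its input exceeds $l$ in magnitude at some time $t_{l+1}>t_l+1$. Otherwise $\dot{\bar y}\ge1/2$ eventually, and $\bar y$ would be unbounded.

On $[t_l,t_{l+1})$, replace $\bar b$ by a periodic square wave $b$ with values $\pm1$ and mean $\bar b$. Write the closed loop as $\dot X=\Phi_0(t,X)+b\,\Phi_1(t,X)$. While $(t,X)$ stays in a compact neighborhood of the graph of $\bar X$ over $[t_l,t_{l+1}]$,
\[
\|X(t)-\bar X(t)\|\le C'\int_{t_l}^t\|X-\bar X\|ds+\Big\|\int_{t_l}^t(b-\bar b)\,\Phi_1(s,\bar X(s))\,ds\Big\|,
\]
with $C'$ independent of the period. Since $\Phi_1(\cdot,\bar X(\cdot))$ is continuous, the last term tends to zero with the period, uniformly in $t$. By Gr\"onwall's inequality, for small periods $X$ exists on $[t_l,t_{l+1}]$ and is uniformly as close to $\bar X$ as we wish. Fix a period for which $|u(t_{l+1})|>l$. Induction on $l$ defines $b$ and the solution on $[0,\infty)$, and $u$ is unbounded. The last assertion follows from $F\equiv1$ and $GG^T\equiv1$.
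\end{IEEEproof}

\begin{remark}\label{Rlow}
The local bound on $G_i^+$ cannot be replaced by the bare condition $0<\phi_i\le1$. Apply any regular controller to $\dot y=1+y^2+\phi u$ with $\phi=1/(2+2|u|)$. Then $\dot y\ge y^2+1/2$, so the maximal solution ends at a finite time. Recording $\phi$ along it, and setting $\phi=1$ afterwards, gives a fault $\phi(t)\in(0,1]$ under which this controller has no global solution.
\end{remark}

\section{Application to Task-Space Cooperative Tracking}

\subsection{Networked Manipulator Model}
Consider $N$ nonredundant manipulators
\[
y_i=S_i(q_i),\qquad M_i(q_i)\ddot q_i+W_i(q_i,\dot q_i)=B_i(t)u_i+d_i(t),\qquad q_i,y_i,u_i\in\R^n.
\]
The inertia matrix $M_i$ is $C^1$ and positive definite. The continuous term $W_i$ collects the Coriolis, gravity and friction forces. The faulty actuator matrix $B_i$, its inverse and the disturbance $d_i$ are measurable and bounded. The kinematic map $S_i$ is a $C^2$ diffeomorphism from an open joint region containing $q_i(0)$ onto an open set $\mathcal Y_i$. All these data are unknown. The reference $y_0$ has bounded first and second derivatives.

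\subsection{Task-Space Coordinated Tracking}

\begin{theorem}\label{T5}
Let Assumption \ref{A1} and \eqref{design} hold, and let $CE$ be the bound of Theorem \ref{T1} for $m=2$ and $x_i=\col(y_i,\dot y_i)$. Suppose that, for each $i$, one compact subset of $\mathcal Y_i$ contains the closed balls of radius $CE$ about $y_0(t)+\varDelta_i$ for all $t$, and that $\Var_{[0,t]}(B_i/\|B_i\|)=o(\omega_i(t))$. Under \eqref{gen} and \eqref{ctrl}, every maximal solution is then global and satisfies \eqref{rate}, and the torques $u_i$ are bounded.
\end{theorem}

\begin{IEEEproof}
Let $J_i$ be the Jacobian of $S_i$. In task coordinates, $\ddot y_i=F_i+G_iu_i$, where $G_i=J_iM_i^{-1}B_i$ and $F_i=\dot J_i\dot q_i+J_iM_i^{-1}(d_i-W_i)$. Replace the position argument of $F_i$ and $G_i$ by its projection onto the ball at time $t$. Theorem \ref{T1} keeps the solutions of both the original and the modified closed loop in these balls, so the two have the same solutions.

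By compactness, the modified data satisfy the bounds in Assumptions \ref{A2} and \ref{A3}. The direction $\Gamma_i$ is a Lipschitz function of the projected position and of $B_i/\|B_i\|$. The latter has locally bounded variation and hence left limits. This gives the remaining parts of both assumptions, and $\Var_{[0,t]}\Gamma_i^*=O(t)+o(\omega_i(t))$. Since $t/\omega_i(t)\to0$, \eqref{var} implies \eqref{growth}. Theorem \ref{T2} completes the proof.
\end{IEEEproof}

Unlike \cite[Theorem 4]{FH}, this result needs no regressor, Jacobian estimate or joint measurement, and it permits persistent reversals. It does not cover redundant arms or discontinuous friction, which the model in \cite{FH} includes.

\section{An Illustrative Example}

All figures in this section are analytical bounds. Take \eqref{toy} with $b(t)=(-1)^{\lfloor t\rfloor}$, so that $|u^*|\equiv1$.

\subsection{Nussbaum and Funnel Laws}
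Suppose that $u=K(t)y$ along a global solution, with $K$ continuous. Variation of constants gives $y(t)>0$ for $t>0$. If eventually $K\ge0$, or eventually $K\le0$, then $\dot y\ge1$ on every second unit interval from some time on, and $y\not\to0$. Tracking therefore requires $K$ to change sign at arbitrarily late times.

With an exact leader estimate and $\hat\varepsilon(0)\ge0$, the law of \cite{FH} has, in the notation of that paper,
\[
K=\big(\ee^{\kappa^2}\cos(\pi\kappa/2)+1\big)\big(\bar k+\hat\varepsilon/\sqrt{y^2+\delta^2}\big).
\]
The second factor is positive and $\kappa$ is nondecreasing. The first factor has finitely many zeros on bounded sets. So tracking forces $\kappa\to\infty$.

Next take the law of \cite{BIR} in the form $u=s\,k\sin k$, where $s=y/\rho(t)$, $k=1/(1-s^2)$, and $\rho$ is $C^1$ and decreases to zero. Every global solution has $y\to0$. Wherever $\sin k=0$ we have $\dot s>0$, so $k$ never returns below a multiple of $\pi$ that it has reached. The required sign changes force $k\to\infty$, and $u$ is unbounded.

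\subsection{The Proposed Law}
Use \eqref{choice}, \eqref{gen} and \eqref{cos} with $a_{10}=1$. Then $\dot\eta=-\lambda^2y=-\sigma-\zeta$, where $\sigma=\lambda^2\eta$ and $|\zeta|=\lambda^2|z|\le4\rho_0$. Moreover,
\[
\dot\sigma=-(\lambda^2-2)\sigma-\lambda^2\zeta,\qquad\sigma(0)=0,\qquad\lambda^2\ge4.
\]
Hence $|\sigma|\le8\rho_0$ and $|\dot\eta|\le12\rho_0$. Also $\beta=\rho_0(3+2t)\ee^{-3t}\le3\rho_0$ and $(\lfloor t\rfloor+2)\ee^{-t^2}\le2$. With \eqref{alltime}, this gives for all $t\ge0$
\[
|y(t)|\le3\rho_0\ee^{-2t},\qquad|u(t)|\le1+15\rho_0+2/\omega_0.
\]
For $\rho_0=10^{-3}$ and $\omega_0=400$, the input never exceeds $1.02$. By Theorem \ref{T3}, its ultimate peak is exactly $1$, and no tracking input has a smaller one.

\section{Conclusion}

A linear reference generator and a static feedback of increasing frequency give model-free formation tracking over directed graphs for control coefficients of full row rank whose directions have left limits. Under uniform conditions near the formation and a growth bound on the direction changes, the inputs remain bounded. With piecewise uniform continuity as well, they converge in mean square to the minimum-norm inputs. The growth bound can be chosen freely but, for regular controllers, cannot be omitted. The functions $\lambda_i$, $\omega_i$ and $1/\rho_i$ are unbounded, and the analysis assumes exact continuous measurements. Noise, sampling, input rate limits and coefficients that lose rank are not treated.

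\end{document}
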